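\documentclass[11pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\PROS}{\mathrm{PROS}}
\newcommand{\SRS}{\mathrm{SRS}}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\title{Minimax Density Estimation Using Partially Rank-Ordered Set Samples of Arbitrary Set Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately a density can be estimated from a partially rank-ordered set (PROS) sample. For a fixed set size, the PROS kernel estimate is known to improve on its simple random sampling counterpart only in a lower order term of the mean integrated square error (MISE). We allow the number of subsets, the subset size and the number of cycles to be arbitrary, and show that the rate of convergence itself then changes. We first obtain the integrated variance of the kernel estimate for growing designs, with its exact constant. We then find the minimax MISE over H\"older classes of any smoothness, up to constants that do not depend on the design. Under perfect subsetting, the kernel estimate is rate optimal over a full H\"older ball. For densities bounded away from zero there are four regimes, and a new local least squares estimate is optimal whenever ranking improves the rate, even under imperfect subsetting. With two derivatives and $N$ measurements, the usual rate $N^{-4/5}$ becomes $N^{-8/7}$ for one cycle of ranked set sampling and can reach $N^{-2}$ for PROS sampling. Finally, we show that an unknown common misplacement probability does not affect these rates.
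\end{abstract}

\section{Introduction}

Rank-based sampling is used when units are expensive to measure but cheap to compare. In ranked set sampling (RSS), each measured unit is chosen by its rank in a set of unmeasured units. The partially rank-ordered set (PROS) design of Ozturk (2011) only requires a set of $s=nm$ units to be split into $n$ ordered subsets of size $m$. After $L$ cycles it yields $N=nL$ measurements. It is natural to ask how much the ranking contributes to the estimation of the population density $f$, compared with simple random sampling (SRS).

Kernel density estimation under RSS was studied by Chen (1999); see also Barabesi and Fattorini (2002), Lim et al.\ (2014) and Samawi et al.\ (2017). For related problems, see Huang (1997) and D\"umbgen and Zamanzade (2020) on the distribution function, and Hatefi and Jafari Jozani (2017) on the information in PROS samples. Our starting point is Nazari, Jafari Jozani and Kharrati-Kopaei (2014). For a fixed design and a common bandwidth $h$, they proved that
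\begin{equation}\label{old}
\MISE(\hat f_{\PROS})=\MISE(\hat f_{\SRS})-\frac1N\Delta(f,n)+O\Big(\frac{h^2}{N}\Big),\qquad \Delta(f,n)\ge0,
\end{equation}
and examined the growth of $\Delta(f,n)$ with the set size. In \eqref{old} the rate $N^{-4/5}$ and its leading constant are those of SRS. The expansion is not uniform in the design, and it gives no information about other estimators. A faster rate is known in a related setting. Ben Abdellah et al.\ (2021) proved the upper bound $O(N^{-4/3})$ for the MISE, over an interval, of a kernel estimate based on one observation from each of $N$ equally likely strata. This corresponds to the limit $m\to\infty$ of a perfect PROS design with $L=1$. We know of no minimax theory for density estimation under RSS or PROS designs with growing set size.

In this paper we obtain the minimax rates for all $n$, $m$ and $L$. Put
\[
\sigma=s^{-1/2},\qquad w=\max(1/n,\sigma).
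\]
We show that, under perfect subsetting, the minimax MISE on an interval over a H\"older ball of smoothness $\beta>0$ has exact order
\begin{equation}\label{rate0}
\psi_0=\min\Big\{N^{-\frac{2\beta}{2\beta+1}},\ \Big(\frac wN\Big)^{\frac{\beta}{\beta+1}}\Big\}.
\end{equation}
If the densities are also bounded away from zero on the interval, the exact order is
\begin{equation}\label{rate1}
\psi_+=\min\Big\{N^{-\frac{2\beta}{2\beta+1}},\ w^{2\beta}+\Big(\frac{\sigma w}{N}\Big)^{\frac{2\beta}{2\beta+3}}+\Big(\frac wN\Big)^{\frac{2\beta}{\beta+2}}\Big\},
\end{equation}
and this remains true for every known, well-conditioned misplacement matrix. The kernel estimate does not attain \eqref{rate1} in general. The last two exponents in \eqref{rate1} are those for estimating a derivative in regression with regular errors (Stone, 1980) and with non-regular errors (Hall and Van Keilegom, 2009; Meister and Rei\ss, 2013). The PROS design interpolates between these two situations.

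Section 2 describes the design and measures how much a subset label reveals about a percentile. Section 3 extends the analysis of the kernel estimate to growing designs and corrects the growth rate stated for $\Delta(f,n)$. Section 4 contains the lower bounds, the new estimate and the main result, Theorem \ref{main}. Section 5 deals with unknown misplacement probabilities, and Section 6 compares the rates.

\section{Background and preliminary results}

We first recall the sampling model, and then prove two lemmas that are used in both the upper and the lower bounds.

\subsection{The sampling design}

Let $d_j=\{(j-1)m+1,\dots,jm\}$ for $j=1,\dots,n$, and let $\balpha=(\alpha_{d_j,d_k})$ be a doubly stochastic matrix of misplacement probabilities. As in Nazari et al.\ (2014), a $\PROS_{\balpha}(n,L,s)$ sample consists of independent observations $X_{[d_j]i}$, $j\le n$, $i\le L$, where $X_{[d_j]i}$ has density
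\[
f_{[d_j]}(x)=\frac1m\sum_{k=1}^n\alpha_{d_j,d_k}\sum_{r\in d_k}f_{(r:s)}(x).
\]
Here $f_{(r:s)}$ is the density of the $r$-th smallest of $s$ independent draws from $f$. The design is perfect if $\balpha=\mathbf I$. It reduces to RSS if $m=1$ and to SRS if $n=1$.

Let $F$ be the distribution function of $f$ and $\overline F=1-F$. For a binomial variable $Y_u\sim B(s-1,u)$, define probability vectors $p(u)$ and $q(u)$ by
\[
p_j(u)=\P\{Y_u+1\in d_j\},\qquad q(u)=\balpha\,p(u).
\]
Since $f_{(r:s)}(x)=sf(x)\P\{Y_{F(x)}=r-1\}$, we have $f_{[d_j]}=nf\,q_j(F)$. Hence, for bounded $\phi$,
\begin{equation}\label{mean}
\sum_{i,j}\E\,\phi(X_{[d_j]i},j)=N\int f(y)\sum_{j=1}^nq_j(F(y))\,\phi(y,j)\,dy .
\end{equation}

\subsection{Notation and two lemmas}

We write $i_k(g)=\int x^kg(x)\,dx$, $\|\cdot\|$ for the Euclidean norm, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Multiplication by a doubly stochastic matrix increases neither $\|\cdot\|$, nor $\|\cdot\|_\infty$, nor the distance $H$ between probability vectors. Let $\rho(u)$ be the distance from $u$ to the grid $n^{-1}\mathbb Z$, and put
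\[
b=nw=\max\Big(1,\frac{\sqrt s}{m}\Big),\qquad \omega(t)=\min\Big(\frac tw,\frac{t^2}{\sigma w}\Big).
\]
Note that $1/N\le w\le1$ and that $\min(k,k^2)\,\omega(t)\le\omega(kt)\le\max(k,k^2)\,\omega(t)$ for $k>0$. Considering $t\le\sigma$ and $t>\sigma$ separately gives
\begin{equation}\label{omega}
\min(1,t^2/\sigma^2)\,\min\{1,n\max(t,\sigma)\}=\min\{1,\omega(t)\}.
\end{equation}
The letters $c$ and $C$ denote positive constants which may change from line to line but never depend on $n$, $m$ or $L$. In this subsection they, and $w_0$, depend only on a fixed $\tau\in(0,1/2)$.

\begin{lemma}\label{point}
There is $w_0>0$ such that the following hold for $u,v\in[\tau,1-\tau]$.
\begin{itemize}
\item[(i)] $\|p(u)\|^2\le\|p(u)\|_\infty\le C/b$.
\item[(ii)] If $|u-v|\le t$, then $H^2(p(u),p(v))\le C(t/\sigma)^2\exp\{-(\rho(u)-t)_+^2/\sigma^2\}$.
\item[(iii)] If $w\le w_0$ and the segment joining $u$ and $v$ contains a point within distance $\sigma$ of the grid, then $b\|p(u)-p(v)\|^2\ge c\min\{1,(u-v)^2/\sigma^2\}$.
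\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from $\max_k\P\{Y_u=k\}\le C/\sqrt s$.

For (ii), we bound the Fisher information $\mathcal I(u)=\sum_jp_j'(u)^2/p_j(u)$. The score $S=(Y_u-\E Y_u)/\{u(1-u)\}$ satisfies $\E S=0$, $\E S^4\le Cs^2$ and $p_j'(u)=\E[S;\,Y_u+1\in d_j]$. Choose $j_0$ with $(j_0-1)/n\le u\le j_0/n$. Let $\mathcal E=\{Y_u+1\notin d_{j_0}\}$ and $\pi_0=\P(\mathcal E)$. On $\mathcal E$ we have $|Y_u-\E Y_u|\ge s\rho(u)$, so $\pi_0\le2e^{-2s\rho(u)^2}$ by Hoeffding's inequality. By the Cauchy--Schwarz inequality,
\[
\sum_{j\ne j_0}\frac{p_j'(u)^2}{p_j(u)}\le\E[S^2;\mathcal E]\le Cs\sqrt{\pi_0},\qquad
\frac{p_{j_0}'(u)^2}{p_{j_0}(u)}=\frac{\E[S;\mathcal E]^2}{1-\pi_0}\le\frac{\pi_0}{1-\pi_0}\E[S^2;\mathcal E].
\]
Thus $\mathcal I(u)\le Cs\sqrt{\pi_0}$ if $\pi_0\le1/2$. For $\pi_0>1/2$ the same bound follows from $\mathcal I(u)\le\E S^2$. Therefore $\mathcal I(u)\le C\sigma^{-2}e^{-\rho(u)^2/\sigma^2}$. Since the curve $u\mapsto\sqrt{p(u)}$ has speed $\sqrt{\mathcal I(u)}/2$ and $\rho$ is $1$-Lipschitz, (ii) follows.

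For (iii), let $k/n$ be the grid point in question and $\kappa=\min(1,|u-v|/\sigma)$. If $w_0$ is small, then $s$ is large. For $z\in[\tau,1-\tau]$ with $|z-k/n|\le2\sigma$, Stirling's formula then gives
\[
\frac{d}{dz}\sum_{j>k}p_j(z)=(s-1)\,\P\{B(s-2,z)=km-1\}\ge c/\sigma .
\]
This derivative is nonnegative everywhere, and such $z$ fill a part of the segment of length at least $\kappa\sigma$. Hence $\sum_j|p_j(u)-p_j(v)|\ge c_0\kappa$.

For $R\ge1$, let $\mathcal J$ be the set of $j$ for which $d_j$ has an element within $R\sqrt s$ of $\E Y_u+1$ or $\E Y_v+1$. Then $|\mathcal J|\le8Rb$. The Cauchy--Schwarz and Chebyshev inequalities, together with (ii) and $H^2\le2$, give
\[
\sum_{j\notin\mathcal J}|p_j(u)-p_j(v)|\le H(p(u),p(v))\Big[2\sum_{j\notin\mathcal J}\{p_j(u)+p_j(v)\}\Big]^{1/2}\le\frac{C\kappa}R .
\]
For a large constant $R$, the indices in $\mathcal J$ therefore contribute at least $c_0\kappa/2$. It follows that $\|p(u)-p(v)\|^2\ge c_0^2\kappa^2/(32Rb)$.
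\end{proof}

By Lemma \ref{point}, a label is informative only near the boundaries between subsets. Averaging over the percentile produces the function $\omega$.

\begin{lemma}\label{avg}
Let $I\subset[\tau,1-\tau]$ be an interval, let $v:I\to[\tau,1-\tau]$ be measurable, and let $t>0$.
\begin{itemize}
\item[(i)] If $|v(u)-u|\le t$ on $I$, then
\[
\int_I\big\{H^2(p(u),p(v(u)))+b\|p(u)-p(v(u))\|^2\big\}\,du\le C(|I|+1/n)\,\omega(t).
\]
\item[(ii)] Suppose that $w\le w_0$ and $|I|\ge1/n$. If $v(u)\ge u+t$ throughout $I$, or $v(u)\le u-t$ throughout $I$, then
\[
b\int_I\|p(u)-p(v(u))\|^2du\ge c|I|\min\{1,\omega(t)\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
If $\rho>2t$, then $(\rho-t)^2\ge t^2/2+\rho^2/8$. So Lemma \ref{point}(ii) and $H^2\le2$ imply
\[
H^2(p(u),p(v(u)))\le C\min(1,t^2/\sigma^2)\big[\mathbf 1\{\rho(u)\le2t\}+e^{-\rho(u)^2/(8\sigma^2)}\big].
\]
The bracket has period $1/n$, and its mean over a period is at most $C\min\{1,n\max(t,\sigma)\}$. With \eqref{omega}, this bounds the first term in (i). The second term is at most $C$ times the first, by Lemma \ref{point}(i).

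For (ii), suppose that $v(u)\ge u+t$; the other case is symmetric. Lemma \ref{point}(iii) applies whenever $u\in[k/n-\max(t,\sigma),k/n]$ for some integer $k$. These $u$ make up a fraction $\min\{1,n\max(t,\sigma)\}$ of each period, and $I$ contains at least $n|I|/2$ disjoint periods. Now use \eqref{omega}.
\end{proof}

\section{Kernel density estimate for arbitrary set sizes}

Let $K$ be a symmetric Lipschitz function supported on $[-1,1]$ with $i_0(K)=1$. The estimate of Nazari et al.\ (2014) is
\[
\hat f_{\PROS}(x)=\frac1{Nh}\sum_{i,j}K\Big(\frac{x-X_{[d_j]i}}{h}\Big).
\]
By \eqref{mean}, for every $\balpha$ it has the same bias as $\hat f_{\SRS}$, and
\begin{equation}\label{crude}
\var(\hat f_{\PROS}(x))\le\|f\|_\infty\,i_0(K^2)/(Nh).
\end{equation}
For a perfect design we improve \eqref{crude} as follows. The passage from the empirical distribution function to the kernel estimate is taken from Ben Abdellah et al.\ (2021, Lemma 5.4).

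\begin{theorem}\label{finite}
Under a $\PROS_{\mathbf I}(n,L,s)$ design, for every density $f$, every $x$ and every $h>0$,
\[
\var(\hat f_{\PROS}(x))\le\frac{2\|K'\|_1^2\,w}{Nh^2},\qquad
\int_{\mathbb R}\var(\hat f_{\PROS}(x))\,dx\le\frac{\|K'\|_1^2}{Nh^2}\int_{\mathbb R}\min\{2w,F(y)\overline F(y)\}\,dy.
\]
\end{theorem}

\begin{proof}
Let $\hat F$ be the empirical distribution function. Fix $y$, and let $B\sim B(s,F(y))$ and $k=\lfloor sF(y)\rfloor$. Then
\[
N\var(\hat F(y))=\frac1n\sum_j\pi_j(1-\pi_j),\qquad \pi_j=\frac1m\sum_{r\in d_j}\P\{B\ge r\}.
\]
By concavity this is at most $F(y)\overline F(y)$. We can also bound $\pi_j(1-\pi_j)$ by $1-\pi_j$ if $d_j\subset[1,k]$, by $\pi_j$ if $d_j\subset[k+1,s]$, and by $1/4$ for the single remaining $j$, if there is one. This gives
\[
N\var(\hat F(y))\le\frac1{4n}+\frac{\E|B-k|}{s}\le\frac1{4n}+\frac\sigma2+\frac1s\le2w .
\]
Integration by parts gives $\hat f_{\PROS}(x)=h^{-1}\int K'(v)\hat F(x-hv)\,dv$. By the Cauchy--Schwarz inequality,
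\[
\var(\hat f_{\PROS}(x))\le h^{-2}\|K'\|_1\int|K'(v)|\var(\hat F(x-hv))\,dv,
\]
and both claims follow.
\end{proof}

Suppose that $f''\in L_2$ and that the tails of $F$ decay exponentially. Theorem \ref{finite} then shows that a suitable bandwidth makes the MISE over the whole line $O(\{w\log(e/w)/N\}^{2/3})$. For one cycle of RSS this is $O(N^{-1}\log^{2/3}N)$.

From now on we work on a bounded interval, taken to be $[0,1]$, and write $\MISE(\hat f)=\E\int_0^1(\hat f-f)^2$. Where $f$ is positive, the variance can be found exactly. Let
\[
\Psi(t)=\frac12\int\{K(v+t)-K(v)\}^2dv .
\]
Let $Z$ be standard normal, and let $T$ be independent of $Z$ with density $(1-|t|)_+$.

\begin{theorem}\label{exact}
Let $f$ be continuous and positive in a neighbourhood of $[0,1]$. Under a $\PROS_{\mathbf I}(n,L,s)$ design, as $n\to\infty$ and $h\to0$ in any manner, and uniformly in $m$ and $L$,
\[
\int_0^1\var(\hat f_{\PROS}(x))\,dx=\frac{1+o(1)}{Nh}\int_0^1f(x)\,\E\,\Psi\Bigg(\frac{T/n+Z\sqrt{2F(x)\overline F(x)/s}}{hf(x)}\Bigg)dx .
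\]
This has exact order $(Nh)^{-1}\min(1,w^2/h^2)$. If $w/h\to0$, it is asymptotic to $V/(Nh^3)$, where
\[
V=i_0(K'^2)\int_0^1\Big\{\frac{F(x)\overline F(x)}{s}+\frac1{12n^2}\Big\}\frac{dx}{f(x)} .
\]
\end{theorem}

\begin{proof}
Draw $J$ uniformly from $\{1,\dots,n\}$. Given $J$, draw $R$ and $R'$ independently and uniformly from $d_J$. Let $U$ and $U'$ be the order statistics of ranks $R$ and $R'$ in two independent uniform samples of size $s$, and put $X=F^{-1}(U)$, $X'=F^{-1}(U')$. Then $U$ is uniform. Given $J$, the variables $X$ and $X'$ are independent with density $f_{[d_J]}$. Hence
\[
Nh\int_0^1\var(\hat f_{\PROS}(x))\,dx=\E\,\Xi,\qquad
\Xi=\frac1{2h}\int_0^1\Big\{K\Big(\frac{x-X}h\Big)-K\Big(\frac{x-X'}h\Big)\Big\}^2dx .
\]
We have $\Xi\le\Psi((X-X')/h)$, with equality if $X,X'\in[h,1-h]$, and $\Psi(t)\le C\min(1,t^2)$. Moreover $\Xi=0$ unless $X$ or $X'$ lies in $[-h,1+h]$. In that case $|U-U'|\ge c\min(|X-X'|,h)$ for small $h$. Consequently,
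\[
\Xi/\min(1,w^2/h^2)\le C\{1+(U-U')^2/w^2\}.
\]
A uniform order statistic has fourth central moment at most $C\sigma^4$, and $|R-R'|\le s/n$. So $\E(U-U')^4\le Cw^4$, and the left side above is uniformly integrable.

It suffices to argue along subsequences on which $1/(nw)\to\kappa_1$, $\sigma/w\to\kappa_2$ and $w/h\to\xi\in[0,\infty]$. Note that $\max(\kappa_1,\kappa_2)=1$. The variable $(R-R')/m$ is bounded and independent of $J$. If $\kappa_1>0$, then $m\to\infty$ and this variable converges in law to $T$. Apply the central limit theorem for central order statistics conditionally on $(R,R')$. It shows that $(U,(U-U')/w)$ converges in law to $(U,Q)$, where
\[
Q=\kappa_1T+\kappa_2Z\sqrt{2U(1-U)}
\]
and $U,T,Z$ are independent. In particular $Q\ne0$ almost surely.

Define $\Psi_\xi(t)=\Psi(\xi t)/\min(1,\xi^2)$ for $0<\xi<\infty$. For $t\ne0$ its limits at the two ends are $\Psi_0(t)=i_0(K'^2)t^2/2$ and $\Psi_\infty(t)=i_0(K^2)$. The function $F^{-1}$ is continuously differentiable near $[F(0),F(1)]$. Skorokhod's representation and uniform integrability therefore give
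\[
\frac{\E\,\Xi}{\min(1,w^2/h^2)}\to\E\big[\mathbf 1\{0<X<1\}\,\Psi_\xi(Q/f(X))\big]\in(0,\infty).
\]
By dominated convergence, the integral in the statement has the same limit after the same normalization. The last claim is the case $\xi=0$, since $\E T^2=1/6$.
\end{proof}

Theorem \ref{exact} shows that the SRS bandwidth ceases to be optimal once $Nw^5\to0$. Suppose in addition that $f''$ is continuous and $A_f=i_2(K)^2\int_0^1f''^2>0$. The integrated squared bias is then asymptotic to $A_fh^4/4$. Minimizing over bandwidths tending to zero gives
\begin{equation}\label{opt}
h_{opt}\sim\Big(\frac{3V}{A_fN}\Big)^{1/7},\qquad
\MISE(\hat f_{\PROS})\sim\frac7{12}A_f^{3/7}\Big(\frac{3V}N\Big)^{4/7}\asymp\Big(\frac{w^2}N\Big)^{4/7}.
\end{equation}

\begin{remark}
For a perfect design, the constant in \eqref{old} is $\Delta(f,n)=n\int f^2\|p(F)\|^2-i_0(f^2)$. Lemma 3 of Nazari et al.\ (2014, arXiv version) identifies $\|p(u)\|^2$ with the probability that two independent copies of $Y_u+1$ are equal. It is in fact the probability that they lie in the same subset, which is larger when $m>1$. As a result, the factor $\sqrt{n/m}$ in their Theorem 4 needs correction. Let $\delta(f^2)=\int f^2(4\pi F\overline F)^{-1/2}<\infty$. Then
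\[
\Delta(f,n)\sim\sqrt{nm}\;\delta(f^2)\qquad\text{as }m/n\to0 .
\]
Indeed, $m=o(\sqrt s)$. With $\varphi_u$ the $N(0,u(1-u))$ density, the local limit theorem gives
\[
\frac{\sqrt s}m\|p(u)\|^2=\E\,\varphi_u\Big(\frac{Y_u-su}{\sqrt s}\Big)+o(1)\to\{4\pi u(1-u)\}^{-1/2}.
\]
The left side is at most $\sqrt s\max_k\P\{Y_u=k\}\le C\{u(1-u)\}^{-1/2}$, so dominated convergence applies. The case $m=1$, due to Chen (1999), is unaffected.
\end{remark}

\section{Minimax density estimation based on PROS samples}

In this section we consider all estimators. Fix $\beta,M>0$, let $\ell=\lceil\beta\rceil-1$, and write
\[
\|f\|_{C^\beta}=\max_{k\le\ell}\|f^{(k)}\|_\infty+\sup_{x\ne y}\frac{|f^{(\ell)}(x)-f^{(\ell)}(y)|}{|x-y|^{\beta-\ell}} .
\]
For $a\ge0$, let $\F_a$ be the class of densities on $\mathbb R$ with $\|f\|_{C^\beta}\le M$ and $f\ge a$ on $[0,1]$. To exclude degenerate classes, we assume that some density $f^\circ$ with $\|f^\circ\|_{C^\beta}\le M/2$ equals a constant $\gamma_0>a$ on $[0,1]$. This is automatic for $a=0$, and it holds for any $a<1$ if $M$ is large. The minimax risk of a $\PROS_{\balpha}(n,L,s)$ sample is
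\[
\mathcal R_{\balpha}(\F_a)=\inf_{\hat f}\sup_{f\in\F_a}\MISE(\hat f).
\]

Some condition on $\balpha$ is needed for a gain over SRS, because purely random subsetting gives a simple random sample. We use the condition that, for a fixed $\eta>0$,
\begin{equation}\label{cond}
\|\balpha v\|\ge\eta\|v\|\quad\text{whenever }\textstyle\sum_jv_j=0 .
\end{equation}
It holds if every diagonal entry of $\balpha$ is at least $(1+\eta)/2$, since then $\balpha=\frac{1+\eta}2\mathbf I+\frac{1-\eta}2\balpha'$ with $\balpha'$ doubly stochastic. Constants now depend only on $\beta$, $M$, $a$ and, where \eqref{cond} is assumed, on $\eta$.

We need two bandwidths,
\[
h_0=N^{-\frac1{2\beta+1}},\qquad h_1=\max\Big\{\Big(\frac{\sigma w}N\Big)^{\frac1{2\beta+3}},\Big(\frac wN\Big)^{\frac1{\beta+2}}\Big\}.
\]
The second is the root of $Nh\,\omega(h^{\beta+1})=1$. If $w\ge h_0$, then $\psi_0=\psi_+=h_0^{2\beta}$. If $w<h_0$, then $h_1\le h_0$, $\psi_0=(w/N)^{\beta/(\beta+1)}$ and $\psi_+\asymp\max(w,h_1)^{2\beta}$.

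\subsection{Lower bounds}

We use Assouad's lemma in the following form (Tsybakov, 2009, Theorem 2.12). Let $P_\theta$, $\theta\in\{0,1\}^k$, be probability measures with $H^2(P_\theta,P_{\theta'})\le1$ whenever $\theta$ and $\theta'$ differ in one coordinate. Then, for every estimator of $\theta$, the expected number of wrong coordinates is at least $k(2-\sqrt3)/4$ under some $P_\theta$.

\begin{theorem}\label{lower}
For all $n,m,L$ and every doubly stochastic $\balpha$, we have $\mathcal R_{\balpha}(\F_0)\ge c\psi_0$, and $\mathcal R_{\balpha}(\F_a)\ge c\psi_+$ for $a>0$.
\end{theorem}

\begin{proof}
Choose a scale $h$ and a level $g$ according to the following cases.
\begin{itemize}
\item[(a)] If $w\ge h_0$, take $h=h_0$ and $g=1$.
\item[(b)] If $w<h_0$ and $a=0$, take $h=(w/N)^{1/(2\beta+2)}$ and $g=w/h=Nh^{2\beta+1}$.
\item[(c)] If $w<h_0$, $a>0$ and $h_1\le w$, take $h=w$ and $g=1$.
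\item[(d)] If $w<h_0$, $a>0$ and $h_1>w$, take $h=h_1$ and $g=1$.
\end{itemize}
It suffices to prove the lower bound $ch^{2\beta}$. In all cases $h\le h_0\le1$ and
\begin{equation}\label{gh}
\max(w,\ h^\beta,\ Nh^{2\beta+1})\le g\le1 ;
\end{equation}
in case (b) we use $h^{\beta+1}=\sqrt{w/N}\le w$. In cases (a)--(c) we also have $gh\le w$.

Fix a density $f^\bullet$ with $\|f^\bullet\|_{C^\beta}\le M/2$ that vanishes on $[0,1]$ and has mass $1/2$ on each side. Let $f_0=gf^\circ+(1-g)f^\bullet$, with distribution function $F_0$. On $[0,1]$ we have $f_0=g\gamma_0$ and $2\tau\le F_0\le1-2\tau$, for a constant $\tau>0$.

Put $\kappa=\gamma_0/8$, and divide $[0,1]$ into $\nu=\lceil4/(\kappa h)\rceil$ equal cells $I_1,\dots,I_\nu$. Call a cell good if it contains a point $x$ with $\rho(F_0(x))>\kappa/n$. The interval $F_0([0,1])$ is covered by at most $ng\gamma_0+1$ periods of $\rho$, and $ng\ge1$. So the set of $x\in[0,1]$ with $\rho(F_0(x))\le\kappa/n$ has measure at most $2\kappa(1+1/\gamma_0)\le1/2$. Thus at least half of the cells are good.

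Take a nonzero smooth function $\phi$ with compact support in $(0,1)$ and $|\phi|\le1$. For binary vectors $\theta$ indexed by the good cells, define
\[
F_\theta(x)=F_0(x)+\zeta\nu^{-\beta-1}\sum_{k\ \mathrm{good}}\theta_k\,\phi(\nu x-k+1),\qquad f_\theta=F_\theta' .
\]
Then $\|f_\theta-f_0\|_{C^\beta}\le C\zeta$, $|f_\theta-f_0|\le C\zeta h^\beta\le C\zeta g$ and $|F_\theta-F_0|\le t:=\zeta h^{\beta+1}$. For a small constant $\zeta\le\min(\tau,\kappa/4)$, all $f_\theta$ belong to $\F_a$.

Let $P_\theta$ be the law of the sample under $f_\theta$. Suppose that $\theta$ and $\theta'$ differ only at $k$, with $\theta_k=0$. Outside $I_k$ the two densities agree, and so do the two distribution functions. Using $f_{[d_j]}=nfq_j(F)$ and the subadditivity of $H^2$ over products, we get
\begin{equation}\label{hell}
H^2(P_\theta,P_{\theta'})\le2N\int_{I_k}\big(\sqrt{f_0}-\sqrt{f_{\theta'}}\big)^2+2N\int_{I_k}f_0\,H^2(p(F_0),p(F_{\theta'})).
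\end{equation}
By \eqref{gh}, the first term is at most $C\zeta^2Nh^{2\beta+1}/g\le C\zeta^2$.

In case (d), Lemma \ref{avg}(i) and $h\ge1/n$ bound the second term by $CNh\,\omega(\zeta h^{\beta+1})\le C\zeta$.

In cases (a)--(c) we claim that $H^2(p(F_0),p(F_{\theta'}))\le Ct^2/w^2$ on $I_k$. If $w=\sigma$, this is immediate from Lemma \ref{point}(ii). Suppose that $w=1/n$. On $I_k$ the function $F_0$ varies by at most $\kappa gh/4\le\kappa w/4$, and $t\le\zeta gh\le\kappa w/4$. Since $I_k$ is good, $\rho(F_0)-t\ge\kappa w/2$ on $I_k$. The claim follows from Lemma \ref{point}(ii), because $\sigma^{-2}e^{-\kappa^2w^2/(4\sigma^2)}\le Cw^{-2}$. The second term of \eqref{hell} is therefore at most
\[
C\zeta^2Ngh^{2\beta+3}/w^2\le C\zeta^2(gh/w)^2\le C\zeta^2 .
\]

Hence $H^2(P_\theta,P_{\theta'})\le1$ for small $\zeta$. Given $\hat f$, estimate $\theta_k$ by whichever of the two possible restrictions of $f_\theta$ is closer to $\hat f$ in $L_2(I_k)$. Each wrong coordinate contributes at least $\zeta^2\nu^{-2\beta-1}i_0(\phi'^2)/4$ to $\int_0^1(\hat f-f_\theta)^2$. Assouad's lemma now gives $\mathcal R_{\balpha}(\F_a)\ge c\nu^{-2\beta}\ge ch^{2\beta}$.
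\end{proof}

\subsection{Density estimation under a positivity assumption}

The kernel estimate ignores the subset labels. By \eqref{mean}, a measurement at $y$ behaves on average as if its label were drawn from $q(F(y))$. We therefore fit a local polynomial for $F$ to the labels, using the quadratic score of Brier (1950), and differentiate it.

Let $a>0$. There is $r_0\in(0,1)$ such that $f\ge a/2$ on $[-2r_0,1+2r_0]$ for all $f\in\F_a$. With $\tau=ar_0/4$, we then have $2\tau\le F\le1-2\tau$ on $[-r_0,1+r_0]$. For a constant $A\ge1$ and $x\in[0,1]$, put
\[
h=A\max(w,h_1),\qquad\epsilon=h^{\beta+1},\qquad W=[x-h,x+h].
\]
Let $\mathcal G$ be the finite set of polynomials
\[
G(y)=\sum_{l=0}^{\ell+1}g_l\Big(\frac{y-x}h\Big)^l,\qquad g_l\in\epsilon\mathbb Z,\quad|g_l|\le M+2,
\]
and let $G^*$ denote $G$ truncated to $[\tau,1-\tau]$. For use in Section 5, we allow the fit to employ a doubly stochastic working matrix $\tilde\balpha$, and write $\tilde q=\tilde\balpha p$. If $\balpha$ is known, we take $\tilde\balpha=\balpha$. Define
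\[
\Lambda_G(y,j)=\mathbf 1\{y\in W\}\big\{\|\tilde q(G^*(y))\|^2-2\tilde q_j(G^*(y))\big\}.
\]
Let $\hat G$ minimize $\sum_{i,j}\Lambda_G(X_{[d_j]i},j)$ over $\mathcal G$, with ties broken in a fixed order. Our estimate is
\[
\tilde f_{\PROS}(x)=\hat G'(x).
\]
The analysis combines the usual Bernstein argument for least squares (e.g., Birg\'e and Massart, 1998) with a union bound over a net of local polynomials, as in Meister and Rei\ss\ (2013, Proposition 3.1). The ingredient specific to PROS sampling is Lemma \ref{avg}.

\begin{theorem}\label{upper}
Let $a>0$. There are constants $A$, $N_0$ and $C$ with the following property. Suppose that $N\ge N_0$, $w<h_0$, $\balpha$ satisfies \eqref{cond}, and $\tilde\balpha$ is non-random with $\|\tilde\balpha-\balpha\|_{\mathrm{op}}^2\le1/(Nh)$. Then
\[
\sup_{f\in\F_a}\ \sup_{x\in[0,1]}\E\big(\tilde f_{\PROS}(x)-f(x)\big)^2\le C\psi_+ .
\]
\end{theorem}

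\begin{proof}
By the equivalence of norms on polynomials of degree at most $\ell+1$, there is $c_*\in(0,1)$ with the following property. If the largest coefficient of such a polynomial has modulus one, then on some subinterval of $[-1,1]$ of length $c_*$ the polynomial has constant sign and modulus at least $c_*$. We take $A=2/(ac_*)$. From the definition of $h_1$ and $w\ge1/N$,
\begin{equation}\label{facts}
Nh\,\omega(\epsilon)\ge1,\qquad Nh\ge Nh_1\ge N^{\frac\beta{\beta+2}},\qquad
\omega(\epsilon)\le A^{2\beta+2}\max\Big(w^\beta,\frac1{Nh_1}\Big).
\end{equation}
Since $w\le h\le Ah_0$, a large $N_0$ ensures that $h\le r_0$, that $w\le\min(w_0,\tau)$, and that $\omega(\epsilon)$ is below any prescribed constant.

Let $G_0\in\mathcal G$ be obtained by rounding the coefficients of the Taylor polynomial of $F$ at $x$. Then $|G_0-F|\le C\epsilon$ on $W$. For $G\in\mathcal G$, let $k(G)\epsilon$ be the largest absolute difference between corresponding coefficients of $G$ and $G_0$. Then $k(G)$ is an integer and
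\begin{equation}\label{deriv}
|G'(x)-f(x)|\le(k(G)+1)h^\beta .
\end{equation}

We first compare the expected values of the criterion. Put
\[
\Gamma(G)=b\int_Wf(y)\,\|\tilde q(G^*(y))-q(F(y))\|^2dy,
\]
and write $\tilde q(G^*)-q(F)=\balpha\{p(G^*)-p(F)\}+(\tilde\balpha-\balpha)p(G^*)$. By Lemma \ref{point}(i) and \eqref{facts},
\[
b\|(\tilde\balpha-\balpha)p(G^*)\|^2\le C/(Nh)\le C\omega(\epsilon).
\]
Substituting $u=F(y)$ and using Lemma \ref{avg}(i) with $h\ge1/n$, we obtain
\begin{equation}\label{G0}
\Gamma(G_0)\le Ch\,\omega(\epsilon).
\end{equation}

Now let $k=k(G)\ge k_0$, where $k_0$ is a large constant. On an interval $W'\subset W$ of length $c_*h$, the difference $G-F$ has constant sign and modulus at least $c_*k\epsilon/2$. So $G^*-F$ has constant sign and modulus at least $t=\min(c_*k\epsilon/2,\tau)$ on $W'$. The interval $F(W')$ has length at least $ac_*h/2\ge1/n$. Also $\omega(\tau)\ge1$ and $\omega(k\epsilon)\ge k\omega(\epsilon)$. Hence \eqref{cond} and Lemma \ref{avg}(ii) give
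\[
\Gamma(G)\ge ch\min\{1,k\omega(\epsilon)\}-Ch\,\omega(\epsilon).
\]
Take $k_0$ and $N_0$ large enough. By \eqref{facts} and \eqref{G0}, whenever $k(G)\ge k_0$ we then have
\begin{equation}\label{sep}
\Gamma(G)\ge2\Gamma(G_0),\qquad N\Gamma(G)\ge c\min\{Nh,k(G)\}.
\end{equation}

Next we control the fluctuations. Let $\xi_{ji}=b(\Lambda_G-\Lambda_{G_0})(X_{[d_j]i},j)$. These variables are independent, and by \eqref{mean} and \eqref{sep},
\[
\sum_{i,j}\E\,\xi_{ji}=N\{\Gamma(G)-\Gamma(G_0)\}\ge N\Gamma(G)/2 .
\]
For $y\in W$, the probability vectors $z=\tilde q(G^*(y))$, $z_0=\tilde q(G_0^*(y))$ and $q(F(y))$ have entries at most $C/b$. Thus $|\xi_{ji}|\le C$. Moreover,
\[
(\|z\|^2-\|z_0\|^2)^2\le\|z+z_0\|^2\|z-z_0\|^2\le\frac Cb\|z-z_0\|^2,\qquad
\sum_jq_j(F(y))(z_j-z_{0j})^2\le\frac Cb\|z-z_0\|^2 .
\]
Another use of \eqref{mean} gives
\[
\sum_{i,j}\E\,\xi_{ji}^2\le CN\{\Gamma(G)+\Gamma(G_0)\}\le CN\Gamma(G).
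\]
By Bernstein's inequality and \eqref{sep},
\[
\P\{\hat G=G\}\le\P\Big\{\sum_{i,j}\xi_{ji}\le0\Big\}\le e^{-cN\Gamma(G)}\le e^{-ck(G)}+e^{-cNh}.
\]
At most $Ck^{\ell+1}$ polynomials have $k(G)=k\ge1$, and always $k(G)\le C/\epsilon\le CN^{\beta+1}$. Since $Nh\ge N^{\beta/(\beta+2)}$, summation gives $\E\,k(\hat G)^2\le C$. The result follows from \eqref{deriv} and $h^{2\beta}\le C\psi_+$.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{main}
Let $\beta>0$, and let $\psi_0$ and $\psi_+$ be given by \eqref{rate0} and \eqref{rate1}. The following hold for all $n,m,L\ge1$, with constants depending only on $\beta$, $M$, $a$ and $\eta$.
\begin{itemize}
\item[(i)] $c\psi_0\le\mathcal R_{\mathbf I}(\F_0)\le C\psi_0$, and a kernel estimate attains the upper bound.
\item[(ii)] If $a>0$ and $\balpha$ satisfies \eqref{cond}, then $c\psi_+\le\mathcal R_{\balpha}(\F_a)\le C\psi_+$.
\end{itemize}
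\end{theorem}

\begin{proof}
The lower bounds are Theorem \ref{lower}. Choose $K$ with $i_1(K)=\dots=i_\ell(K)=0$, so that the bias of $\hat f_{\PROS}$ is at most $Ch^\beta$. If $w\ge h_0$, both upper bounds follow from \eqref{crude} with $h=h_0$. Suppose that $w<h_0$. Then (i) follows from Theorem \ref{finite} with $h=(w/N)^{1/(2\beta+2)}$. For $N\ge N_0$, (ii) follows from Theorem \ref{upper} with $\tilde\balpha=\balpha$. For $N<N_0$ we have $\psi_+\ge N_0^{-2\beta}$, and the zero estimate suffices.
\end{proof}

Theorem \ref{main} shows that, in both settings, PROS sampling has a faster rate than SRS if and only if
\[
\min(n,\sqrt s)\big/N^{1/(2\beta+1)}\to\infty .
\]
In particular, no subset size can make up for having too few subsets.

\section{Unknown misplacement probabilities}

The estimate of Section 4.2 uses $\balpha$. We now remove this requirement for the model in which all misplacements are equally likely, which is the one used in the simulations of Nazari et al.\ (2014). Let
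\[
\balpha(\lambda)=\lambda\mathbf I+(1-\lambda)n^{-1}\mathbf 1\mathbf 1^{\top},\qquad\eta\le\lambda\le1 .
\]
The probability of correct placement is $\lambda+(1-\lambda)/n$, which may be well below $1/2$. Condition \eqref{cond} holds, since $\balpha(\lambda)v=\lambda v$ when $\sum_jv_j=0$.

\begin{theorem}\label{unknown}
Let $a>0$. For all $n,m,L$ there is an estimate, not depending on $\lambda$, whose MISE is at most $C\psi_+$ for all $f\in\F_a$ and all $\lambda\in[\eta,1]$. In contrast, for every kernel and every non-random bandwidth,
\[
\sup_{f\in\F_a}\MISE(\hat f_{\PROS})\ge c(1-\lambda)N^{-2\beta/(2\beta+1)} .
\]
\end{theorem}

\begin{proof}
As in the proof of Theorem \ref{main}, for the first claim we may assume that $N\ge N_0$ and $w<h_0$. Then $n\ge2$. Let $e_j=(2j-n-1)/n$, and consider the Spearman-type statistic
\[
S=\frac1{N^2}\sum_{i,j}\sum_{i',j'}e_j\operatorname{sign}(X_{[d_j]i}-X_{[d_{j'}]i'}).
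\]
Each sign has expectation $\E\{2F_{[d_{j'}]}(X_{[d_j]i})-1\}$, where $F_{[d_j]}$ is the distribution function of $f_{[d_j]}$. This includes the diagonal terms, for which both sides vanish. The means $r/(s+1)$ of the uniform order statistics give $\E\{2F(X_{[d_j]i})-1\}=\lambda e_js/(s+1)$. Since $n^{-1}\sum_jF_{[d_j]}=F$, we obtain
\[
\E S=\lambda t_0,\qquad t_0=\frac{s}{s+1}\cdot\frac{n^2-1}{3n^2}\ge\frac16 .
\]
Changing one observation changes $S$ by at most $4/N$. The bounded differences inequality therefore gives $\P\{|S-\E S|>t\}\le2e^{-Nt^2/8}$.

Let $h$ be as in Section 4.2 and $\nu=\lceil2\sqrt{Nh}\,\rceil$. Let $\hat\lambda$ be a point of $\{0,1/\nu,\dots,1\}$ nearest to $S/t_0$, and compute $\tilde f_{\PROS}$ with $\tilde\balpha=\balpha(\hat\lambda)$. Outside an event of probability at most $2e^{-c/h}$ we have $|S/t_0-\lambda|\le1/\nu$. Then $\hat\lambda$ is one of at most four non-random grid points $\lambda'$ with $|\lambda'-\lambda|\le3/(2\nu)$. Theorem \ref{upper} applies to each of them, because
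\[
\|\balpha(\lambda')-\balpha(\lambda)\|_{\mathrm{op}}\le|\lambda'-\lambda|\le(Nh)^{-1/2}.
\]
We bound the squared error by the sum of the squared errors of these estimates. On the exceptional event we use $|\tilde f_{\PROS}|\le(M+2)/h$. The MISE is thus at most $4C\psi_++Ch^{-2}e^{-c/h}\le C\psi_+$.

For the second claim, note that each $f_{[d_j]}$ is a mixture which gives weight $1-\lambda$ to $f$. The variance is concave in the distribution, so $\var(\hat f_{\PROS}(x))\ge(1-\lambda)\var(\hat f_{\SRS}(x))$. The two biases agree, and Theorem \ref{lower} with $n=m=1$ completes the proof.
\end{proof}

Theorem \ref{unknown} shows that any fixed proportion of random misplacements returns the kernel estimate to the SRS rate. An estimate that uses the labels keeps the rate of a perfect design.

\section{Comparing the rates}

Table \ref{tab} lists the rates for $\beta=2$ under perfect subsetting. The kernel column is the order in \eqref{opt}, or in \eqref{old} for a fixed design, at a fixed positive density with $A_f>0$.

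\begin{table}[ht]
\centering
\caption{Orders of the MISE for $\beta=2$ under perfect subsetting.}\label{tab}
\medskip
\begin{tabular}{lccc}
\hline\hline
Design & Minimax over $\F_0$ & Kernel, positive $f$ & Minimax over $\F_a$, $a>0$\\
\hline
$n$, $m$ fixed & $N^{-4/5}$ & $N^{-4/5}$ & $N^{-4/5}$\\
$n=N^{1/4}$, $m=N$ & $N^{-5/6}$ & $N^{-6/7}$ & $N^{-1}$\\
$n=N$, $m=1$ (RSS) & $N^{-1}$ & $N^{-8/7}$ & $N^{-8/7}$\\
$n=m=N$ & $N^{-4/3}$ & $N^{-12/7}$ & $N^{-12/7}$\\
$n=N$, $m\ge N^2$ & $N^{-4/3}$ & $N^{-12/7}$ & $N^{-2}$\\
\hline
\end{tabular}
\end{table}

The rate $N^{-4/3}$ of Ben Abdellah et al.\ (2021) is already reached with subsets of size $N$. It cannot be improved over $\F_0$, but it can for positive densities. Comparing \eqref{rate1} with \eqref{opt} shows that the kernel estimate misses the minimax rate over $\F_a$ whenever $Nw^5\to0$ and $m/n\to\infty$.

Rates faster than $N^{-1}$ are possible because $N$ counts only the measured units, while $Ns$ units are ranked. Such designs are relevant when ranking is cheap and can be done in large sets. Our estimates use the parameters of the class. We have not determined the rate over $\F_0$ under imperfect subsetting, nor the rate when $\balpha$ is completely unknown.

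\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Barabesi, L. and Fattorini, L. (2002). Kernel estimators of probability density functions by ranked-set sampling. \emph{Comm. Statist. Theory Methods} 31, 597--610.

Ben Abdellah, A., L'Ecuyer, P., Owen, A. B. and Puchhammer, F. (2021). Density estimation by randomized quasi-Monte Carlo. \emph{SIAM/ASA J. Uncertain. Quantif.} 9, 280--301. arXiv:1807.06133.

Birg\'e, L. and Massart, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. \emph{Bernoulli} 4, 329--375.

Brier, G. W. (1950). Verification of forecasts expressed in terms of probability. \emph{Monthly Weather Review} 78, 1--3.

Chen, Z. (1999). Density estimation using ranked-set sampling data. \emph{Environ. Ecol. Stat.} 6, 135--146.

D\"umbgen, L. and Zamanzade, E. (2020). Inference on a distribution function from ranked set samples. \emph{Ann. Inst. Statist. Math.} 72, 157--185. arXiv:1304.6950.

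Hall, P. and Van Keilegom, I. (2009). Nonparametric ``regression'' when errors are positioned at end-points. \emph{Bernoulli} 15, 614--633. arXiv:0909.0823.

Hatefi, A. and Jafari Jozani, M. (2017). Information content of partially rank-ordered set samples. \emph{AStA Adv. Stat. Anal.} 101, 117--149. arXiv:1504.07336.

Huang, J. (1997). Asymptotic properties of the NPMLE of a distribution function based on ranked set samples. \emph{Ann. Statist.} 25, 1036--1049.

Lim, J., Chen, M., Park, S., Wang, X. and Stokes, L. (2014). Kernel density estimator from ranked set samples. \emph{Comm. Statist. Theory Methods} 43, 2156--2168.

Meister, A. and Rei\ss, M. (2013). Asymptotic equivalence for nonparametric regression with non-regular errors. \emph{Probab. Theory Related Fields} 155, 201--229. arXiv:1101.5248.

Nazari, S., Jafari Jozani, M. and Kharrati-Kopaei, M. (2014). Nonparametric density estimation using partially rank-ordered set samples with application in estimating the distribution of wheat yield. \emph{Electron. J. Stat.} 8, 738--761. arXiv:1401.0967.

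Ozturk, O. (2011). Sampling from partially rank-ordered sets. \emph{Environ. Ecol. Stat.} 18, 757--779.

Samawi, H., Chatterjee, A., Yin, J. and Rochani, H. (2017). On kernel density estimation based on different stratified sampling with optimal allocation. \emph{Comm. Statist. Theory Methods} 46, 10973--10990.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. \emph{Ann. Statist.} 8, 1348--1360.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer, New York.

\endgroup
\end{document}
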